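# Neural Network approximation power on reaction-diffusion equations over long time horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Semilinear heat equations are the main class of nonlinear PDEs for which neural networks provably overcome the curse of dimensionality. The known theorems fix the time horizon $T$, and their constants grow at least exponentially with it. They leave open whether this growth comes from the constructions or from the solutions.

This paper answers the question in terms of Boolean circuit complexity. For the Fisher–KPP equation, ReLU networks of size polynomial in the dimension, the inverse accuracy and $T$ exist if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. More precisely, at polynomial depth, size $e^{\gamma T}$ is attainable if and only if circuit satisfiability in $n$ variables has circuits of size $2^{\gamma n}$, up to polynomial factors. The same holds for every nonnegative heterogeneous growth rate. If the growth rate may change sign, polynomial size is equivalent to $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

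Under the nonuniform strong exponential time hypothesis, the optimal dependence for Fisher–KPP is therefore $e^{T}$, up to subexponential factors. The equivalences also show that no superpolynomial lower bound can be proved without separating complexity classes.

## 1 Introduction

A reaction-diffusion equation $\partial_tu=\Delta u+f(x,u)$ combines random motion with local growth. Standard examples are the Fisher–KPP equation, with $f=u(1-u)$, and the Allen–Cahn equation, with $f=u-u^3$. Their characteristic behaviour, such as invasion and phase separation, develops over long times.

Neural solvers handle these equations in high dimension, but usually over short times. The 100-dimensional Allen–Cahn benchmark of [1] stops at $T=0.3$. The theory has the same limitation: network sizes are polynomial in the dimension $d$ and in $1/\varepsilon$ only with $T$ fixed. For the linear heat equation, averaging translates of the initial network works at every horizon. We ask whether some network, however hard it is to find, also has size polynomial in $T$ when a reaction term is present.

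For coefficients and initial data given by networks, the answers are as follows.

| Reaction term | Size polynomial in $d$, $1/\varepsilon$ and $T$ | Result |
|---|---|---|
| $u(1-u)$, or $r(x)u(1-u)$ with $r\ge0$ | equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$ | Theorem 1 |
| $r(x)u(1-u)$ with $r$ of either sign, or general $f(x,u)$ | equivalent to $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ | Theorem 2 |
| $u-u^3$ | implies $\mathsf{PP}\subseteq\mathsf{P/poly}$ | Theorem 3 |

The lower bounds hold at constant accuracy. The least expected direction is the upper bound in the first row. The solution is represented by a random tree with about $e^T$ leaves, and we show that this whole tree can be replaced by one satisfiability question in about $T/\ln2$ variables.

## 2 Related works

In 1975, McKean [2] represented the Fisher–KPP solution by branching Brownian motion. Henry-Labordère, Tan and Touzi [3] developed such representations into Monte Carlo methods, whose number of particles is exponential in $T$. In 2018, Grohs et al. [4] proved that networks overcome the curse of dimensionality for Black–Scholes equations. Using multilevel Picard approximations [5], Hutzenthaler, Jentzen, Kruse and Nguyen [6] proved the same for semilinear heat equations. Their theorem was extended to more general equations [7], to space-time approximation [8] and to residual networks [9]. The network theorems in [4, 6–9] all treat $T$ as a constant. See also [10] for recent work on approximation and lower bounds for semilinear PDEs.

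In computable analysis, Kawamura [11] proved that Lipschitz ODEs are $\mathsf{PSPACE}$-complete, and Kawamura, Steinberg and Ziegler [12] related Poisson's equation to $\#\mathsf P$. There the dimension is fixed and the hardness comes from exponentially small errors. Vardi et al. [13] connected lower bounds for ReLU networks with lower bounds for Boolean circuits. Our Lemmas 1 and 2 are versions of that connection.

We borrow three further devices. Feng [14] uses the boundedness of the Fisher–KPP reaction term to obtain Lipschitz continuity and then approximates cell by cell, as we do in Lemmas 2 and 3. Shifted grids are used to remove errors at cell boundaries in [15]. Random access to the output of Nisan's generator [16] is familiar from streaming algorithms [17].

To our knowledge, no earlier work determines how the network size must depend on the horizon for these equations.

## 3 Problem Setup

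### 3.1 Networks and domain discretization

A *network* is an acyclic graph of ReLU neurons with an affine output. Its *size* is the number of nodes and edges, with parallel edges allowed. Weights and biases are real numbers in $[-1,1]$. A weight of magnitude $2^k$ is obtained by $k$ doublings, so this convention only charges large weights by their logarithm. Boolean circuits have fan-in two. The formulas $\mathrm{ReLU}(a+b-1)$ and $\mathrm{ReLU}(1-a)$ turn a circuit into a network of proportional size and depth, which maps inputs in $[0,1]$ to outputs in $[0,1]$.

**Lemma 1.** *On Boolean inputs, a network of size $S$ and depth $\Lambda$ can be evaluated to within $0.01$ by a circuit of size $S\cdot\mathrm{poly}(\Lambda\log S)$ and depth $\mathrm{poly}(\Lambda\log S)$.*

**Proof of Lemma 1.** All neuron values are at most $(S+1)^\Lambda$. Rounding the weights and intermediate values to $b$ binary places changes the output by at most $2^{-b}(S+1)^{O(\Lambda)}$. Take $b=O(\Lambda\log S)$, and add incoming terms along balanced trees. ∎

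**Lemma 2.** *Let $v:[0,1]^d\to[-1,1]$ satisfy $|\partial_iv|\le6$ for all $i$. Let $h$ be the largest power of two with $h\le\varepsilon/(24d)$. Suppose a circuit of size $S$ and depth $\Lambda$ computes $v$ to within $\varepsilon/2$ on the grid $h\mathbb Z^d\cap[0,1]^d$. Then a network of size $S\cdot\mathrm{poly}(d/\varepsilon)$ and depth $O(\Lambda)+\mathrm{poly}(d/\varepsilon)$ approximates $v$ uniformly to within $\varepsilon$.*

**Proof of Lemma 2.** Put $J=\lceil8d/\varepsilon\rceil$ and fix $0\le j<J$. Each binary digit of $\lfloor x_i/h+j/J\rfloor$ agrees with a continuous piecewise linear function having $O(1/h)$ pieces, unless the fractional part of $x_i/h+j/J$ lies in $(1-1/J,1)$. Feed these functions into the circuit, convert its output to a number, clip to $[-1,1]$, and average over $j$.

Each coordinate of $x$ is exceptional for at most one $j$. Every nonexceptional $j$ selects a grid point within $h$ of $x$ in each coordinate. The error is thus at most $\varepsilon/2+6dh+2d/J\le\varepsilon$. ∎

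### 3.2 Results from complexity theory

Let $C$ be a circuit in $n$ variables, described by $m\ge n$ bits, and let $\#C$ be its number of satisfying assignments. We use the following standard facts [18].

- Deciding whether $\#C>0$ is $\mathsf{NP}$-complete.
- Deciding whether $\#C>2^{n-1}$ is $\mathsf{PP}$-complete.
- Deciding $\exists a_1\forall a_2\exists a_3\cdots C(a)$ is $\mathsf{PSPACE}$-complete.

Write $\mathrm{SAT}(\gamma)$ for the statement that $\#C>0$ can be decided by circuits of size $2^{\gamma n}\mathrm{poly}(m)$ and depth $\mathrm{poly}(m)$. Exhaustive search proves $\mathrm{SAT}(1)$, and $\mathrm{SAT}(0)$ is equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$.

We use the nonuniform versions of the exponential time hypotheses [19]. The ordinary version says that 3-SAT has no circuits of size $O(2^{cn})$, for some $c>0$. The strong version says that for every $c<1$, some $k$-SAT has no such circuits. The strong version excludes $\mathrm{SAT}(\gamma)$ for all $\gamma<1$.

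**Nisan's Theorem [16].** *For all integers $b,k\ge1$ and all $\delta>0$, there is a map $\Gamma$ from seeds of $\mathrm{poly}(b,k,\log(1/\delta))$ bits to sequences of $2^k$ blocks of $b$ bits, with two properties.*

1. *For any machine with at most $2^b$ states that reads the blocks once and in order, the acceptance probabilities under a uniform seed and under independent uniform blocks differ by at most $\delta$.*
2. *Any one block can be computed from the seed and its index in time $\mathrm{poly}(b,k,\log(1/\delta))$.*

### 3.3 Reaction-Diffusion Equations

We study the bounded solution of

$$\partial_tu=\Delta u+f(x,u)\quad\text{on }(0,T]\times\mathbb R^d,\qquad u(0,\cdot)=g.\tag{1}$$

The initial value $g$ takes values in an invariant interval $I$.

**Homogeneous Setting.** The Fisher–KPP equation has $f=u(1-u)$ and $I=[0,1]$. The Allen–Cahn equation has $f=u-u^3$ and $I=[-1,1]$.

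**Heterogeneous Setting.** Here $f=r(x)u(1-u)$, $I=[0,1]$ and $|r|\le1$.

**General Setting.** Here $I$ is either interval and $f$ is a product of at most three networks in $(x,u)$. It is 2-Lipschitz in $u\in I$ and satisfies $f(x,\min I)\ge0\ge f(x,\max I)$. This includes the preceding settings, and implies $|f|\le4$.

We write $P_t=e^{t\Delta}$, and $B$ for Brownian motion with generator $\Delta$. The log-odds are $\lambda(v)=\ln\frac v{1-v}$. Along the ODE $v'=r\,v(1-v)$, they satisfy $\lambda(v)'=r$.

### 3.4 Assumptions

- The function $g$, and $r$ or the factors of $f$, are networks of size at most $s$, where $s\ge d$.
- The horizon satisfies $T\ge1$, and $0<\varepsilon<1/2$.

A family of equations **has rate $\gamma$** if there is a polynomial $p$ with the following property. For every equation in the family and all $T$ and $\varepsilon$, some network $\Phi$ of size at most $e^{\gamma T}p(s,T,1/\varepsilon)$ and depth at most $p(s,T,1/\varepsilon)$ satisfies

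$$\sup_{x\in[0,1]^d}|\Phi(x)-u(T,x)|\le\varepsilon .$$

Rate $0$ means polynomial size, and the depth condition is then automatic. Mean-square error is treated in Section 4.4.

## 4 Theoretical Analysis of the dependence on the time horizon

We begin with four lemmas about the equation.

**Lemma 3.** *In the general setting, $|\partial_iu(T,x)|\le6$.*

**Proof of Lemma 3.** We have $\|\partial_iP_th\|_\infty\le\|h\|_\infty/\sqrt{\pi t}$. Duhamel's formula on $[T-1,T]$, with $|u|\le1$ and $|f|\le4$, gives the bound $9/\sqrt\pi<6$. ∎

**Lemma 4.** *Let $u,\tilde u$ be $I$-valued solutions with data $g,\tilde g$ and reactions $f,\tilde f$. The reactions may depend on time and are $L$-Lipschitz in $u$. Let $\Omega\subseteq[0,T]\times\mathbb R^d$ be closed. Suppose $f\le\tilde f$ on $\Omega\times I$, and $g\le\tilde g$ on the time-zero section of $\Omega$. Then*

$$u(T,x)\le\tilde u(T,x)+2e^{LT}\,\mathbb P\big[(T-\tau,x+B_\tau)\notin\Omega\text{ for some }\tau\le T\big].$$

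**Proof of Lemma 4.** The difference $w=u-\tilde u$ solves $\partial_tw=\Delta w+cw+k$, where $|c|\le L$ and $k\le0$ on $\Omega$. Apply the Feynman–Kac formula, stopped when the path leaves $\Omega$. The source term contributes at most zero, and so does the terminal value of a path that never leaves. Every other path contributes at most $2e^{LT}$. ∎

**Lemma 5.** *Let $u$ and $u^\pm$ have the same data in $(0,1)$ and growth rates $r(t,x)$ and $r(t,x)\pm c$, where $c\ge0$. Then $\lambda(u^+)\le\lambda(u)+ct$ and $\lambda(u^-)\ge\lambda(u)-ct$.*

**Proof of Lemma 5.** Put $v=\varphi(t,u)=e^{ct}u/(1-u+e^{ct}u)$, so that $\lambda(v)=\lambda(u)+ct$. Since $\varphi$ is concave in $u$,

$$\partial_tv-\Delta v=(r+c)v(1-v)-\varphi_{uu}|\nabla u|^2\ge(r+c)v(1-v).$$

Comparison gives $u^+\le v$. The symmetry $(u,r)\mapsto(1-u,-r)$ gives the other bound. ∎

For $0\le r\le1$, consider the following experiment. A Brownian particle starts at $x$. Every particle splits at rate one into a first and a second child, which continue independently. After a split at position $y$, the second child is *admitted* with probability $r(y)$. At time $T$, a particle at $y$ is *marked* with probability $g(y)$. The experiment *succeeds* if there is a marked leaf such that every second child on its ancestral line is admitted.

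The next lemma is McKean's representation [2], together with a classical description of the tree.

**Lemma 6.** *The success probability is $u(T,x)$. Put $q(t)=1-e^{-t}$. The tree can be sampled from the root as follows.*

1. *Draw the number of leaves $N$ with $\mathbb P[N=k]=e^{-T}q(T)^{k-1}$.*
2. *A particle with one descendant leaf does not split.*
3. *A particle with remaining time $t$ and $k\ge2$ descendant leaves splits at remaining time $t'$, where $q(t')=q(t)U^{1/(k-1)}$ and $U$ is uniform on $[0,1]$. Independently, the number of leaves of its first child is uniform on $\{1,\dots,k-1\}$.*

**Proof of Lemma 6.** Let $v(t,x)$ be the success probability. Conditioning on the first split gives

$$v(t)=e^{-t}P_tg+\int_0^te^{-\tau}P_\tau\big[v+r\,v(1-v)\big](t-\tau)\,d\tau .$$

This is a mild form of (1), so $v=u$ by Gronwall's inequality.

The population of a rate-one binary splitting process has the geometric law in item 1. Given $k$ leaves, the joint density of a first split at remaining time $t'$ and of leaf counts $(i,k-i)$ is

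$$\frac{e^{-(t-t')}\,e^{-2t'}q(t')^{k-2}}{e^{-t}q(t)^{k-1}}=\frac{q'(t')\,q(t')^{k-2}}{q(t)^{k-1}} .$$

This does not depend on $i$, and it gives $t'$ the distribution function $(q(t')/q(t))^{k-1}$. The two subtrees are conditionally independent by the branching property. ∎

### 4.1 Approximation of the Fisher–KPP equation

**Theorem 1.** *For each $\gamma\in[0,1]$, the following are equivalent.*

1. *The homogeneous Fisher–KPP equation has rate $\gamma$.*
2. *The heterogeneous equations with $0\le r\le1$ have rate $\gamma$.*
3. *$\mathrm{SAT}(\gamma)$ holds.*

*In particular, rate $1$ holds unconditionally, and rate $0$ holds if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

**Proof of Theorem 1.** Statement 2 contains statement 1.

**3 implies 2.** Here "polynomial" means polynomial in $s$, $T$ and $1/\varepsilon$. Fix a point $x$ of the grid in Lemma 2, and put

$$\delta=\varepsilon/10,\qquad N_*=\lceil e^T/\delta\rceil,\qquad D=\lceil4eT+\log_2(1/\delta)\rceil .$$

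*Step 1: a finite experiment.* Markov's inequality gives $\mathbb P[N>N_*]\le\delta$. The expected number of particles of generation $D$ born by time $T$ is at most $2^DT^D/D!\le2^{-D}\le\delta$. We therefore replace $N$ by $1$ when $N>N_*$, and discard particles of generation $D$ that would split again.

Give each of the fewer than $2^{D+1}$ possible particles its own block of random bits. Appendix A shows that polynomially long blocks and polynomial-time arithmetic reproduce the outcome except with probability $\delta$. We obtain a function $F(x,\omega)\in\{0,1\}$, defined for every sequence $\omega$ of blocks, with

$$|\mathbb E_\omega F(x,\omega)-u(T,x)|\le3\delta .$$

*Step 2: a short seed.* Arrange the blocks in depth-first order of the full binary tree. A depth-first traversal computes $F(x,\omega)$ while reading each block once and skipping the unused ones. It stores its place in the tree, one success bit, and the leaf counts, times, positions and admission bits along the current ancestral line. This takes polynomially many bits.

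Nisan's Theorem therefore gives a generator $\Gamma$, independent of $x$ and with a polynomially long seed $\sigma$, such that

$$|\mathbb E_\sigma F(x,\Gamma(\sigma))-u(T,x)|\le4\delta .$$

The logarithm of the number of grid points is polynomial. By Hoeffding's inequality and a union bound, there are fixed seeds $\sigma_1,\dots,\sigma_K$, with $K$ a polynomially large power of two, for which

$$\Big|\frac1K\sum_{i=1}^KF(x,\Gamma(\sigma_i))-u(T,x)\Big|\le5\delta=\frac\varepsilon2\quad\text{at every grid point }x.\tag{2}$$

*Step 3: one satisfiability question per seed.* Number the leaves from left to right. Given $j\le N_*$, reject if $j>N$. Otherwise follow the ancestral line of leaf $j$ from the root: at each split, compare the index with the leaf count of the first child, and subtract that count when passing to the second child.

This uses at most $D+1$ blocks, each computable from $\sigma$ in polynomial time. Along the way we check the admissions, and at the end we check the mark. Hence

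$$F(x,\Gamma(\sigma))=1\iff\exists j:\ C_{x,\sigma}(j)=1,$$

where $C_{x,\sigma}$ is a polynomial-size circuit in $n=\lceil\log_2N_*\rceil$ variables. Its description is obtained by inserting the bits of $x$ into a fixed circuit.

Since $2^{\gamma n}\le4e^{\gamma T}/\delta$, the hypothesis $\mathrm{SAT}(\gamma)$ gives a circuit of size $e^{\gamma T}\mathrm{poly}$ and polynomial depth for the average in (2). Lemmas 2 and 3 give the network.

**1 implies 3.** We first treat one circuit $C:\{\pm1\}^n\to\{0,1\}$, and then make its description part of the input.

*Step 1: periodic data.* Let $\psi$ be a triangle wave of period $1/n$ and range $[-1,1]$. Its value at a uniform point of a period is uniform on $[-1,1]$. For $x\in\mathbb R^n$, put

$$a_i(x)=\mathrm{clip}_{[-1,1]}\big(4n\psi(x_i)\big),\qquad\chi(x)=\min_i\,\mathrm{clip}_{[0,1]}\big(4n|\psi(x_i)|-1\big).$$

Wherever $\chi>0$, we have $a(x)\in\{\pm1\}^n$. Define $g_C=\chi\cdot C(a)$ there, and $g_C=0$ elsewhere.

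We have $\chi=1$ when all $|\psi(x_i)|\ge1/(2n)$, so its mean satisfies $\bar\chi\ge1/2$. By symmetry, $g_C$ has mean $\bar\chi\,2^{-n}\#C$. The normalized periodic heat kernel at time one is a product of $n$ factors, each within $3e^{-4\pi^2n^2}$ of $1$. Every function $h$ with these periods and mean $\bar h$ therefore satisfies

$$\|P_1h-\bar h\|_\infty\le100^{-n}\|h\|_\infty.\tag{3}$$

Let $u_C$ be the solution with data $g_C$. If $\#C=0$, then $u_C=0$. Otherwise $u_C(1,\cdot)\ge P_1g_C\ge2^{-n-2}$. Comparison with the logistic ODE then gives $\lambda(u_C(T,\cdot))\ge3$, and so $u_C(T,\cdot)\ge0.95$, at

$$T=n\ln2+6 .$$

*Step 2: one equation for all circuits.* Let $z\in\{0,1\}^m$ describe $C$. Add $m$ blocks of $M$ coordinates. From the mean $\bar\xi_j$ of block $j$, read the bit $\mathrm{clip}_{[0,1]}(2\bar\xi_j-1/2)$. Truncate $\psi$ to a network that agrees with it on $[-M,M]$. Let $\widetilde C\in[0,1]$ be the network of a universal circuit, applied to these bits and to $(a(x)+1)/2$. Set

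$$g=\mathrm{ReLU}(\chi+\widetilde C-1).$$

This is a $[0,1]$-valued network of size $\mathrm{poly}(m,M)$ that does not depend on $z$.

Let $p_z\in\{0,1\}^{n+mM}$ be the point with $x=0$ and with every coordinate of block $j$ equal to $z_j$. We have $g=g_C$ on the set where $\|x\|_\infty\le M$ and all $|\bar\xi_j-z_j|\le1/4$. Brownian motion from $p_z$ leaves this set by time $T$ with probability at most

$$2n\,e^{-M^2/(4T)}+2m\,e^{-M/(64T)}.\tag{4}$$

For a suitable $M=\mathrm{poly}(m,T)$, Lemma 4 applied in both directions gives $|u(T,p_z)-u_C(T,0)|\le0.01$.

A network with error $1/4$ thus decides satisfiability by comparing its value at $p_z$ with $1/2$. Its size is $e^{\gamma T}\mathrm{poly}(m)=2^{\gamma n}\mathrm{poly}(m)$ and its depth is $\mathrm{poly}(m)$. Lemma 1 gives $\mathrm{SAT}(\gamma)$. ∎

*Note.* Rate $1$ gives size polynomial in $s$ and $1/\varepsilon$ for all $T=O(\log d)$. Under the nonuniform exponential time hypothesis, this range cannot be enlarged. Suppose polynomial size holds for all $T\le T(d)$, where $T(d)/\log d\to\infty$. Pad the construction above with unused coordinates to dimension $\lceil2^{cn}\rceil$. This gives circuits of size $2^{O(c)n}$ for 3-SAT, for every $c>0$.

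### 4.2 Growth rates that change sign

**Theorem 2.** *The following are equivalent.*

1. *The heterogeneous equations with $|r|\le1$ have rate $0$.*
2. *The equations of the general setting have rate $0$.*
3. *$\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

**Proof of Theorem 2.** Statement 2 contains statement 1.

**3 implies 2.** Appendix B gives a polynomial-space algorithm that evaluates $u(T,x)$ to within $\varepsilon/2$. Under statement 3, each of its output bits has a polynomial-size circuit. Fix all inputs except $x$, and apply Lemmas 2 and 3.

**1 implies 3.** Consider $\exists a_1\forall a_2\cdots C(a)$. For $a\in\{\pm1\}^j$, call $a$ *true* if the formula is true after its first $j$ variables are fixed to $a$. We first build a time-dependent growth rate on $\mathbb R^n$ that eliminates one quantifier per round. Put

$$\rho=\frac1{100n},\quad A=\rho^{-2},\quad H=10nA,\quad\theta=\frac{\rho^2}{40H},\quad G_j=\frac A2-25\rho A(n-j).$$

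For $a\in\{\pm1\}^j$, define the boxes $Q_k(a)=(a,0,\dots,0)+[-k\rho,k\rho]^n$.

*Step 1: pulses.* A *pulse with profile $\mu$* is the growth rate $b(t)\mu(x)$, where $b$ is a tent function of duration $\theta$ and integral one. Suppose $|\mu|\le H$, and $|\lambda(u)|\le H$ before the pulse. With $Q=x+[-\rho,\rho]^n$, we claim that

$$\inf_Q\lambda(u_{\rm old})+\inf_Q\mu-1\ \le\ \lambda(u_{\rm new}(x))\ \le\ \sup_Q\lambda(u_{\rm old})+\sup_Q\mu+1.\tag{5}$$

To see this, compare on $Q$ with the two spatially constant solutions, whose final log-odds lie in $[-2H,2H]$. Lemma 4, with $L=2H/\theta$, bounds the additive error by

$$4n\,e^{2H-\rho^2/(4\theta)}=4n\,e^{-8H}\le e^{-2H}/10 .$$

An error of this size changes those log-odds by less than $1$.

*Step 2: one quantifier.* We maintain two properties for $j=n,n-1,\dots,0$.

- For $a\in\{\pm1\}^j$, we have $\lambda(u)\ge G_j$ on $Q_5(a)$ if $a$ is true, and $\lambda(u)\le-G_j$ there otherwise.
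- Everywhere, $-\alpha\le\lambda(u)\le\beta$. The numbers $\alpha,\beta\ge0$ do not depend on $C$, and $\alpha+\beta\le A+5A(n-j)$.

For $j=n$, evaluate the network of $C$ at the signs $\mathrm{clip}_{[-1,1]}(2x_i)$. Take as data its affine image in $[\lambda^{-1}(-A/2),\lambda^{-1}(A/2)]$.

By the symmetry $(u,r)\mapsto(1-u,-r)$, it suffices to treat an existential variable $a_j$. Write $G=G_j$. The round has three stages.

*(a) Masking.* Apply a pulse whose profile is $-G$ on $\bigcup_aQ_2(a)$ and $-\beta-3A$ outside $\bigcup_aQ_3(a)$. In between, interpolate linearly in the distance

$$\max\Big(\max_{i\le j}\big||x_i|-1\big|,\ \max_{i>j}|x_i|\Big).$$

This profile is a polynomial-size network. By (5), after the pulse:

- $\lambda(u)\ge-1$ on $Q_1(a)$ for true $a$;
- $\lambda(u)\le1-2G$ on $Q_4(a)$ for false $a$;
- $\lambda(u)\le1-3A$ outside $\bigcup_aQ_4(a)$;
- $\lambda(u)\ge-\alpha-\beta-3A-1$ everywhere.

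*(b) Diffusion.* Set $r=0$ for time $1/(4A)$. The heat kernel is $(A/\pi)^{n/2}e^{-A|x-x'|^2}$, and a given coordinate moves by at least $t$ with probability at most $2e^{-At^2}$. Let $a'\in\{\pm1\}^{j-1}$ and $x\in Q_6(a')$.

Suppose $a'$ has a true extension $a$. Every point of $Q_1(a)$ has squared distance at most $1+14\rho+49n\rho^2\le1+15\rho$ from $x$. Since $2\rho\sqrt{A/\pi}>1$, we obtain $u(x)\ge\frac14e^{-A-15\rho A}$. Hence

$$\lambda(u(x))\ge-A-16\rho A .$$

Suppose instead that both extensions are false. Reaching their boxes $Q_4$ requires coordinate $j$ to move by at least $1-10\rho$. Reaching any other box $Q_4$ requires an earlier coordinate to move by at least $2-10\rho$. Therefore

$$u(x)\le2e^{-A(1-10\rho)^2}e^{1-2G}+2n\,e^{-3A}+e^{1-3A}.$$

Using $2G\le A$ and $\rho A=100n$, we get

$$\lambda(u(x))\le-A-2G+22\rho A .$$

Diffusion preserves the global lower bound. For a global upper bound, observe that every real number has, within distance $10\rho$, an interval of length $\rho$ that avoids $\{t:||t|-1|\le4\rho\}$. Apply this to coordinate $j$. From any starting point, the diffusion ends outside all boxes $Q_4$ with probability at least $e^{-100}/\sqrt\pi$, and there $1-u\ge1/2$. Thus $\lambda(u)\le102$ everywhere.

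*(c) Recentring.* Apply a pulse with the constant profile $A+G$. By (5), the first property holds with $G_{j-1}=G-25\rho A$. The second holds with $\alpha'=\alpha+\beta+3A$ and $\beta'=2A$. In both pulses, the profile and the incoming log-odds are bounded by $H$, as (5) requires.

After $n$ rounds, the log-odds at the origin are at least $G_0=A/4$ if the formula is true, and at most $-A/4$ otherwise.

*Step 3: removing the dependence on time.* Stretch time by $R=2H/\theta$ and space by $\sqrt R$. This gives a horizon $1\le T\le\mathrm{poly}(n)$ and a rate $r_*(t,x)$ with $|r_*|\le1$. It is a sum of $2n$ products of polynomial-size networks, and is $\mathrm{poly}(n)$-Lipschitz in $t$.

Add coordinates $y\in\mathbb R^M$, started at $0$, to serve as a clock. Doob's inequality and the chi-square moment generating function give, for $0<\eta\le1$,

$$\mathbb P\Big[\sup_{\tau\le T}\Big|\frac{|B_\tau|^2}{2M}-\tau\Big|>\eta\Big]\le2e^{-M\eta^2/(8T^2)}.\tag{6}$$

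Let $r(x,y)$ be a network approximation of $r_*(T-|y|^2/(2M),x)$, clipped to $[-1,1]$. Piecewise linear interpolation of the square computes the required squares and products to inverse polynomial accuracy in polynomial size. Choosing $\eta=1/\mathrm{poly}(n)$, we ensure

$$|r(x,y)-r_*(t,x)|\le\frac1T\quad\text{whenever}\quad\|y\|_\infty\le M\ \text{ and }\ \Big|\frac{|y|^2}{2M}-(T-t)\Big|\le\eta .$$

Encode the description of $C$ in blocks, as in Theorem 1. Let $\Omega$ be the set where the two clock conditions hold and all block means are within $1/4$ of their bits. Its exit probability is bounded by the sum of (4), (6) and $2Me^{-M^2/(4T)}$.

For a suitable $M=\mathrm{poly}(m)$, Lemma 4 places $u(T,p_z)$ between the solutions with rates $r_*\pm1/T$, up to an error of $0.01$. By Lemma 5, their log-odds differ by at most $1$ from those found in Step 2. Thus $u(T,p_z)\ge0.98$ for true formulas and $u(T,p_z)\le0.02$ for false ones. Rate $0$ and Lemma 1 now give polynomial-size circuits for a $\mathsf{PSPACE}$-complete problem. ∎

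### 4.3 Approximation of the Allen–Cahn equation

**Theorem 3.** *If the homogeneous Allen–Cahn equation has rate $0$, then $\mathsf{PP}\subseteq\mathsf{P/poly}$. It has rate $0$ if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

**Proof of Theorem 3.** The second claim follows from Theorem 2. For the first, put $\delta=2^{-n-10}$ and take the periodic data

$$g=\delta\big(2g_C-(1+2^{-n})\chi\big).$$

Its mean is $\delta\bar\chi\,2^{-n}(2\#C-2^n-1)$. This has magnitude at least $\delta2^{-n-1}$, and it is positive exactly when $\#C>2^{n-1}$.

For $t\le1$, comparison gives $|u|\le2\delta e^t\le6\delta$. Duhamel's formula then gives $|u(1,\cdot)-eP_1g|\le400\delta^3$. Together with (3), this shows that $u(1,\cdot)$ has the sign of the mean everywhere, with magnitude at least $\delta2^{-n}$.

The reaction is odd and satisfies $u-u^3\ge u(1-u)$ on $[0,1]$. At $T=2n+12$, the solution therefore has the same sign and magnitude at least $0.95$. Encode $C$ in blocks as in Theorem 1, apply Lemma 4 with $L=2$, and compare the network output with zero. Lemma 1 completes the proof. ∎

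### 4.4 Mean-square error

**Theorem 4.** *Theorems 1–3 remain true if rate $\gamma$ is defined by the following weaker requirement. For every probability measure $\nu$ on $[0,1]^d$, some network satisfying the same size and depth bounds has $L^2(\nu)$ error at most $\varepsilon$.*

**Proof of Theorem 4.** Uniform approximation implies this requirement, so only the lower bounds need proof. Take $\varepsilon=1/10$ and any distribution $\nu$ on the $2^m$ points $p_z$. In each reduction, $u(T,p_z)$ is at distance at least $0.44$ from the decision threshold. By Lemma 1 and Markov's inequality, some circuit of the required size and depth errs with $\nu$-probability less than $1/10$.

By the minimax theorem, a single distribution over such circuits errs with probability at most $1/10$ on every $z$. By Hoeffding's inequality and a union bound, the majority of some $O(m)$ of these circuits is correct on all $z$. ∎

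## 5 Conclusions

The cost of a long time horizon is a property of the solutions of reaction-diffusion equations, and does not depend on how a network is constructed. For Fisher–KPP, the optimal exponential rate in $T$ equals the optimal exponent for circuit satisfiability. When the growth rate changes sign, the equation can evaluate quantified Boolean formulas, and it is as hard as any equation in the general setting. Unless the corresponding complexity classes have polynomial-size circuits, the fixed-horizon approximation theorems have no analogue that is polynomial in $T$.

Three questions are not settled here.

1. For the homogeneous Allen–Cahn equation, Theorem 3 leaves a gap between $\mathsf{PP}$ and $\mathsf{PSPACE}$.
2. The lower bounds concern uniform error, or mean-square error for a worst-case input distribution. They do not cover Lebesgue measure on the unit cube.
3. The upper bound in Theorem 1 uses exact Gaussian increments and a single ancestral line. We have not extended it to variable diffusion coefficients or to all concave reactions.

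## Appendix

### A Finite precision for the branching experiment

In the truncated experiment, each particle uses at most $2d+4$ independent uniform variables. Of these, $2d$ generate its Gaussian increment by the Box–Muller formula. The others generate the splitting time, the division of leaves, the admission or mark, and, at the root, the number $N$.

Every discrete outcome is obtained by comparing one uniform variable with at most $N_*$ thresholds that are independent of it. Put

$$\kappa=\frac{\delta}{2^{D+2}(2d+4)(N_*+1)},$$

so that $\log(1/\kappa)$ is polynomial. With probability at least $1-\delta$, no uniform variable lies within $\kappa$ of zero or of one of its thresholds. On this event, the following hold.

- The value of $q$ at a split is $q(T)$ times at most $D$ factors $U^{1/(k-1)}$, each with $U\ge\kappa$.
- The remaining time $-\ln(1-q)$ is an $e^T$-Lipschitz function of $q\in[0,q(T)]$.
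- Each coordinate of a position is $x_i$ plus at most $D+1$ terms $\sqrt{2\tau}\sqrt{-2\ln U'}\cos(2\pi U'')$, where $\tau$ is a lifetime. These square roots are not nested.
- On the relevant bounded region, $r$ and $g$ are $2^{\mathrm{poly}}$-Lipschitz in their inputs and weights.

Polynomially many bits of $T$, of the weights and of the uniform variables therefore suffice to compute every threshold and every uniform variable to within $\kappa/4$. The work per particle is polynomial. By induction from the root, all discrete outcomes agree with those of the exact experiment.

For arbitrary bit strings, clip intermediate quantities to their allowed ranges. The procedure is then always defined, runs in polynomial time per particle, and divides leaf counts exactly. These are the properties used in Steps 2 and 3 of the upper bound in Theorem 1.

### B Evaluation in polynomial space

Extend $f$ by clipping its second argument to $I$. Let $Z$ be a standard Gaussian vector. Define $u_0=0$ and

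$$u_{k+1}(t,x)=\mathbb E\,g(x+\sqrt{2t}\,Z)+t\int_0^1\mathbb E\,f\Big(x+\sqrt{2t\tau}\,Z,\ u_k\big(t(1-\tau),\,x+\sqrt{2t\tau}\,Z\big)\Big)\,d\tau .$$

These are the Picard iterates, so $|u_k-u|\le(2T)^k/k!$ on $[0,T]$. This is at most $\varepsilon/4$ for some $k=O(T+\log(1/\varepsilon))$.

By induction, every iterate has spatial Lipschitz constant at most

$$L_*=(\mathrm{Lip}\,g+T\,\mathrm{Lip}_xf)\,e^{2T}=2^{\mathrm{poly}(s,T)} .$$

Since $|u_k(t+h)-P_hu_k(t)|\le4h$, we also have $|u_k(t+h,x)-u_k(t,x)|\le L_*\sqrt{2dh}+4h$.

The integrands are bounded. Truncate $Z$ to a cube of polynomial side, use Riemann sums of mesh $2^{-\mathrm{poly}}$ with normalized weights, and round all numbers to polynomially many bits. The error introduced at each level can then be made smaller than $\varepsilon(2T+1)^{-k}/4$. Each level multiplies the previous error by at most $2T$, so the total numerical error is at most $\varepsilon/4$.

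Evaluate the sums recursively. There are $k$ levels, and each stores a point, a summation index and a partial sum, all of polynomial length. The algorithm thus computes $u(T,x)$ to within $\varepsilon/2$ in polynomial space, given polynomially many bits of $x$, $T$ and the network weights.
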